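# Point identification from time order with multiple treatments and multiple outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models for multiple treatments and multiple outcomes bound the bias from unmeasured confounding, but the bounds are often too wide to use. We show that when the same variables are observed over time, the fact that effects do not precede their causes can close these bounds completely. The lag length, the number of confounders and their dynamics are all unknown. We give an observable condition under which every lagged effect is point identified, for a nonlinear outcome model and any confounder distribution. When confounders enter linearly, the condition holds unless some confounder path first imitates the treatments' own shocks and only then moves the outcomes. For Gaussian confounders this criterion is necessary and sufficient, and we obtain the sharp identification region when it fails. In particular, the model of Kang et al. (2023), applied at each time, is point identified if its outcome loadings have full column rank and its treatment errors are first-order autoregressions with no three coefficients equal.

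## 1 Introduction

Air pollution affects health over many lags, and nearly all the evidence on these effects is observational. Pollutants and hospitalizations both respond to conditions that are measured imperfectly. A standard safeguard is to regress today's outcome on future exposure. A nonzero coefficient cannot be a causal effect, so it signals confounding (Flanders et al., 2011; see also Sims, 1972). The harder question is how much of the bias such coefficients reveal.

A separate literature draws information from multiple treatments or outcomes. Shared confounding alone does not identify causal effects (D'Amour, 2019). It does yield bounds (Zheng et al., 2021, 2022), and it yields identification when enough effects are null (Miao et al., 2023). Kang et al. (2023) place factor models on both the treatments and the outcomes, which determines the bias up to an unknown rotation. In their Medicare study the resulting bounds contain every plausible effect. They narrow the bounds with further assumptions, including the use of one prior-year outcome as a negative control, and leave the systematic use of repeated observations as an open direction.

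Existing results for repeated observations restrict the lags or need auxiliary variables. Flanders et al. (2017) obtain a partial correction. Miao et al. (2018) require a confounding bridge built from a negative control outcome, and Thams et al. (2022) require instruments. Geiger et al. (2015) and Hochsprung et al. (2025) give sufficient conditions in vector autoregressions of known order or lag graph. Closest to our work, Wu and Franks (2026) point identify a factor confounding model for panels. They assume that confounding has a fixed finite rank across the locations or times linked by causal effects, that both loading matrices have that rank, and that enough treatments lie outside each outcome's interference neighborhood.

In this paper every past treatment may affect every outcome, and new confounding may arrive in every period. We derive the joint identification region for all lagged effects and an observable criterion for it to be a point (Theorems 1 and 2). Our main result, Theorem 3, shows that in linear factor models there is only one obstruction to point identification. The obstruction is present in the cross-sectional model, but small amounts of temporal structure remove it, even when the confounder itself is independent over time. We then describe the region explicitly (Theorem 4) and show that the identification is stable (Theorem 5). Sufficiency holds for any confounder distribution. Necessity and sharpness are proved for Gaussian confounders, the case studied by Kang et al.

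The first step is to recognize the problem as one of Nehari (1957). Theorem 2(a) and the uniqueness criterion that follows it are a statistical form of the one-step extension method of Adamyan, Arov and Krein (1971). The parametrization in Theorem 4 is a matrix analogue of a classical scalar one (Garnett, 1981, Chapter IV). Causality of a transfer function was used earlier to narrow errors-in-variables models (Anderson and Deistler, 1984). Our contributions are the reduction, its extension to nonlinear dose-response functions, and the structural identification results.

## 2 Motivating example

Let the confounder $U_s$ and all errors be independent standard normal variables, and let three pollutants be
$$T_s=(U_s,\;U_s,\;U_{s-1})^\top+\epsilon_s .$$
The third might be a secondary pollutant that forms with a delay. Each of three outcomes is an arbitrary function of current and past pollution, plus $U_s$, plus its own error.

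Given all the treatments, $U_s$ has mean $(T_{1,s}+T_{2,s}+T_{3,s+1})/4$ and variance $1/4$. By the Cauchy–Schwarz inequality, the two factor models bound the bias of each regression coefficient by $1/4$. The coefficient on $T_{3,s+1}$ is pure bias, and it equals $1/4$. The data therefore show that the inequality is an equality. So the unmeasured common part of today's outcomes is exactly the unmeasured common part of tomorrow's third pollutant, and the covariances among pollutants give the bias at every other lag.

Past outcomes are independent of $U_s$ here, so they cannot serve as proxies for it. If the third pollutant loads on $U_s$ instead of $U_{s-1}$, the same-day bias is only known to lie in $[-1/4,1/4]$. We now determine what separates these two cases.

## 3 Notation and estimands

We observe a stationary series $(T_s,Y_s)$, $s\in\mathbb Z$, of $k$ treatments and $q$ outcomes. Observed covariates are omitted.

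A sequence of real matrices $F_\ell$ is identified with $F(z)=\sum_\ell F_\ell z^\ell$, and $(Fx)_s=\sum_\ell F_\ell x_{s-\ell}$. The cross-spectrum of two processes is $f_{xy}(z)=\sum_\ell \operatorname{Cov}(x_\ell,y_0)z^\ell$, so that $f_{Fx,Gy}=Ff_{xy}G^*$. We write $f_x=f_{xx}$. Statements on the unit circle hold almost everywhere. A filter is *causal* if it is bounded on the circle and $F_\ell=0$ for $\ell<0$. The space $H^2$ consists of the square-summable sequences that vanish at negative times.

**Assumption 1 (Time order).** There are mutually independent, strictly stationary processes $U,\epsilon,\eta$ such that
$$T_s=\chi_s+\epsilon_s,\qquad Y_s(t)=h(t_s,t_{s-1},\dots;U_{s+\cdot})+\eta_s,\qquad Y_s=Y_s(T).$$
Here $U_{s+\cdot}$ is the shifted confounder path, $\chi_s=\chi(U_{s+\cdot})$, and $\chi$ and $h$ are arbitrary measurable functions. The coordinate series of $\epsilon$ and $\eta$ are centered and independent. Those of $\epsilon$ are Gaussian, with spectra bounded away from zero. Both $T$ and $Y$ have bounded spectral densities.

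Write $\Lambda=f_\epsilon$ and $D=f_\eta$. Factor $\Lambda=AA^*$, where $A=\operatorname{diag}(a_1,\dots,a_k)$ and $A^{-1}$ are causal. The white noise $A^{-1}\epsilon$ contains the treatments' own shocks.

Let $d1_0$ be the path equal to $d\in\mathbb R^k$ at time $0$ and to zero elsewhere. Let $\varphi$ be a bounded $C^1$ function of finitely many treatments, with bounded gradient. The weighted effect at lag $\ell$ is the $q\times k$ matrix defined by
$$\tau_\ell[\varphi]\,d=\frac{\partial}{\partial\theta}E\big[\varphi(T)\,Y_\ell(T+\theta d1_0)\big]\Big|_{\theta=0}.$$
Our main estimand is $\tau_\ell=\tau_\ell[1]$. In a linear model, $\tau(z)=\sum_\ell\tau_\ell z^\ell$ is the distributed lag function, and its value at $z=1$ is the effect of sustained exposure. Replacing $Y_\ell(t)$ by $E(Y_\ell\mid T=t)$ gives the naive versions $\check\tau_\ell[\varphi]$ and $\check\tau$. Conditioning on $T$ always means conditioning on the whole path.

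A model is *additive* if $h=g(t_s,t_{s-1},\dots)+H_s$, where $H_s$ is a square-integrable function of $U_{s+\cdot}$. Contrasts of $g$ are then population average treatment effects.

## 4 Partial identification and dynamic factor confounding

Define the unmeasured common parts of the outcomes and the treatments by
$$W=Y-\eta-E(Y\mid T),\qquad Z=\Lambda^{-1}\{\chi-E(\chi\mid T)\},$$
and put $P=f_W$ and $Q=f_Z$.

A matrix of rank $r$ has the *row-deletion property* if, after any one row is deleted, two disjoint sets of $r$ independent rows remain. The property depends only on the column space, and it passes to subspaces.

**Assumption 2 (Factor confounding).** The matrices $f_\chi(z)$ and $P(z)$ have the row-deletion property.

This is the condition of Anderson and Rubin (1956) used by Kang et al., imposed at each frequency as in dynamic factor analysis (Geweke and Singleton, 1981). The ranks need not be known or equal. Both assumptions are in force from now on. A quantity is *identified* if it takes one value over all models that satisfy them and produce the observed law.

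**Proposition 1.** *The derivatives above exist, $\tau$ is causal, $\check\tau$ is bounded, and*
$$\check\tau_\ell[\varphi]-\tau_\ell[\varphi]=E[\varphi(T)W_\ell Z_0^\top].\tag{1}$$
*The spectra $\Lambda$ and $D$ are identified. So are $E(W_sW_r^\top\mid T)$ and $E(Z_sZ_r^\top\mid T)$ for all $s,r$, and $E(W_sZ_r^\top\mid T)$ for $s<r$.*

All proofs are in Appendix A. By (1), the bias $\beta=\check\tau-\tau$ equals $f_{WZ}$.

We call the true model a *linear factor model* if it is additive with
$$\chi=BU,\qquad H=\Gamma U,$$
where $B$ and $\Gamma$ are causal filters, and $U$ is a centered $m$-dimensional process whose spectrum is bounded above and away from zero. The function $g$ is unrestricted. Assumption 2 holds whenever $B(z)$ and $\Gamma(z)$ have the row-deletion property. The analyst is not told that the truth has this form.

**Theorem 1.** *The effect $\tau$ lies in the identified convex set*
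$$\mathcal T=\left\{\tau'\text{ causal}:\ \begin{pmatrix}P&\check\tau-\tau'\\(\check\tau-\tau')^*&Q\end{pmatrix}\succeq0\right\}.\tag{2}$$
*If the truth is a linear factor model with Gaussian $U$, then $\mathcal T$ is sharp. Each of its elements is the effect in an additive model with Gaussian confounders and the same observed law.*

The matrix inequality says that the bias is $P^{1/2}CQ^{1/2}$ for some $C(z)$ with operator norm at most one. At each frequency this is the region of Kang et al., with $C$ the off-diagonal block of their rotation. The only added requirement is that $\tau'$ be causal, which ties the frequencies together.

## 5 Joint identification regions under time order

### 5.1 Sharp bounds and an observable criterion

Let $\mathcal N$ be the closed linear span of the coordinates of $W_s$ for $s<0$ and of $Z_s$ for $s>0$. Let $\widehat W$ and $\widehat Z$ be the projections of $W_0$ and $Z_0$ on $\mathcal N$, and set
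$$\Omega_W=\operatorname{Var}(W_0-\widehat W),\qquad\Omega_Z=\operatorname{Var}(Z_0-\widehat Z).$$
By Proposition 1, these two matrices and $\operatorname{Cov}(\widehat W,\widehat Z)$ are identified.

**Theorem 2.**

*(a) The values of $\tau'_0$ over $\tau'\in\mathcal T$ are exactly*
$$\check\tau_0-\operatorname{Cov}(\widehat W,\widehat Z)-\Omega_W^{1/2}C\,\Omega_Z^{1/2},\qquad\|C\|\le1.\tag{3}$$

*(b) The set $\mathcal T$ is a single point if and only if $\Omega_W=0$ or $\Omega_Z=0$. In that case every $\tau_\ell[\varphi]$ is identified. Among additive models, $g(T+t)-g(T)$ is then identified almost surely, for every finitely supported path $t$.*

Part (a) uses all past outcomes and all future treatments as negative controls at once. Part (b) shows that once these bounds close, the effects at every lag and the nonlinear dose-response function are determined as well.

### 5.2 Identification conditions in factor models

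Consider adding a square-summable path $v$ to the confounder. It moves the outcomes by $\Gamma v$. It moves the treatments by $Bv$, exactly as the sequence $A^{-1}Bv$ of their own shocks would. Call $v$ a *decoy* if $Bv\neq0$, $\Gamma v\ne0$, and
$$(A^{-1}Bv)_s=0\ \text{ for all }s>0,\qquad(\Gamma v)_s=0\ \text{ for all }s<0.\tag{4}$$
The apparent shocks end no later than the outcome response begins, so a decoy looks like a cause followed by its effect.

**Theorem 3.** *Suppose the truth is a linear factor model.*

*(a) If there is no decoy, then $\Omega_W=0$ or $\Omega_Z=0$, and all the effects in Theorem 2(b) are point identified. This holds for any distribution of $U$.*

*(b) If there is a decoy and $U$ is Gaussian, then $\tau_0$ is not identified.*

With constant nonzero loadings and serially independent treatment errors, a suitable single pulse is a decoy. This recovers the non-identification in the cross-sectional model. The next result shows how little is needed to remove it.

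**Corollary 1.** *Consider a linear factor model with any autocorrelation in $U$.*

*(a) Let $B$ and $\Gamma$ be constant matrices with the row-deletion property. Let the treatment errors be AR(1), with no three coefficients equal. Write $m_1=\operatorname{rank}\Gamma$, $m_2=\operatorname{rank}B$, and let $r$ be the rank of the two matrices stacked. If $r=\max(m_1,m_2)$, in particular if either has full column rank, there is no decoy. For any $r$ and Gaussian $U$, the matrices $\Omega_W$ and $\Omega_Z$ have ranks $r-m_2$ and $r-m_1$.*

*(b) Let $m=1$, with $B$ and $\Gamma$ constant and nonzero. There is no decoy if and only if two treatments with nonzero loadings have errors with different autocorrelation functions.*

*(c) Let $k,q\ge2m+1$ and fix any $A$. Let $B$ and $\Gamma$ be polynomial matrices of given degrees, with $\deg B\ge1$. For Lebesgue-almost all coefficients, Assumption 2 holds and there is no decoy.*

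In part (a), time order reduces the unknown $m_1\times m_2$ block of Kang et al. to one of size $(r-m_2)\times(r-m_1)$ in (3). What remains unknown is the dependence between factors that load only on outcomes and factors that load only on treatments.

Time order does not accomplish this alone.

**Proposition 2.** *Consider a linear factor model with $U$ and $\eta$ Gaussian, $A$ and $B$ rational, $B\ne0$, $\Gamma\ne0$, and $D$ bounded away from zero. If Assumption 2 is dropped for either $f_\chi$ or $P$, then $\tau_0$ is not identified.*

The result therefore needs both multiple treatments and multiple outcomes.

### 5.3 The region in closed form

Suppose now that $\Gamma$ has a causal left inverse, so that the confounders appear in the outcomes without delay. This holds for constant $\Gamma$ of full column rank. A decoy can then imitate shocks at only one time. The shocks it can imitate form the subspace
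$$\mathcal M=\{c\in\mathbb R^k:\ A^{-1}Bv=c\ \text{ for some }v\in H^2\},$$
and a decoy exists exactly when $\mathcal M\neq\{0\}$.

**Theorem 4.** *Suppose the truth is a linear factor model and $\Gamma$ has a causal left inverse.*

*(a) If $c_j=0$ for all $c\in\mathcal M$, then column $j$ of every $\tau_\ell$ is identified. For Gaussian $U$ the converse holds.*

*(b) For Gaussian $U$, the sharp region $\mathcal T$ consists of $\tau$ and the filters*
$$\tau+\Gamma v\,(K_++\Psi)^{-1}N^\top A^{-1}.\tag{5}$$
*Here $N$ is any matrix with orthonormal columns in $\mathcal M$, and $v$ is any solution of $A^{-1}Bv=N$ with columns in $H^2$. Further,*
$$K=I+v^*f_U^{-1}v,\qquad K_+(z)=\tfrac12K_0+\sum_{\ell\ge1}K_\ell z^\ell,$$
*and $\Psi$ is any analytic matrix function on the unit disc with real coefficients and $\Psi+\Psi^*\succeq0$.*

Thus some pollutants can have identified effects while others do not. The theorem also gives the sharp region for sustained exposure, which is the estimand relevant to long-term regulation.

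**Corollary 2.** *In the setting of Theorem 4(b), let $A,B,\Gamma,f_U,\tau$ have absolutely summable coefficients, and let $B(z)$ have full column rank at every point of the circle. Let $M$ be a $k\times\nu$ orthonormal basis of $\mathcal M$, and define $v$ and $K$ with $N=M$. The values of $\tau'(1)$ over absolutely summable $\tau'\in\mathcal T$ are exactly*
$$\Big[\tau+\Gamma vK^{-1/2}(I-C)K^{-1/2}M^\top A^{-1}\Big]_{z=1},\qquad C\in\mathbb R^{\nu\times\nu},\ \|C\|\le1.\tag{6}$$
*If $\nu=0$ this is a point. If $\nu=m$ it is the whole region allowed by the inequality in (2) at $z=1$.*

Time order replaces the $m$ confounders by the $\nu$ that can imitate a shock. When $B$ is constant and all treatment errors share one autocorrelation function, $\nu=m$. All the temporal negative controls together then do nothing to narrow the bounds on the effect of sustained exposure.

## 6 Implementation details

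Factor analysis of the spectra of $T$ and $Y-E(Y\mid T)$ gives $\Lambda$ and $P$. For Gaussian confounders, the other inputs are $\check\tau=f_{YT}f_T^{-1}$ and $Q=\Lambda^{-1}-f_T^{-1}$. Projecting on $p$ leads and lags in place of $\mathcal N$ makes (3) a finite least squares calculation. The resulting bounds are valid for every $p$ and converge to (3).

When $Z_0=\sum_{i\ge1}\kappa_iW_{-i}+\sum_{j\ge1}\lambda_jZ_j$, the biases follow from
$$\beta_\ell=\sum_{i\ge1}P_{\ell+i}\kappa_i^\top+\sum_{j\ge1}\beta_{\ell-j}\lambda_j^\top\quad(\ell\ge0),\qquad\beta_\ell=\check\tau_\ell\quad(\ell<0).$$

Since identification rests on an inequality being attained, one might expect estimation error of size $\delta$ to reopen the bounds by $\sqrt\delta$ or more. When both loadings have full rank, the loss is only linear.

**Theorem 5.** *Suppose the truth is a linear factor model, $\Gamma$ has a causal left inverse, $B^*B$ is bounded away from zero, and $\mathcal M=\{0\}$. There are constants $C_\ell$ with the following property. If $P',Q',\check\tau'$ are within $\delta$ of $P,Q,\check\tau$ in supremum norm, then every $\tau'$ in the region (2) that they define satisfies $\|\tau'_\ell-\tau_\ell\|\le C_\ell\delta$.*

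Given a confidence ball of radius $\delta_n$ for the inputs, the union of the corresponding regions is a valid confidence set, whether or not the effects are point identified. Under Theorem 5, its width at each fixed lag is $O(\delta_n)$ whenever the ball covers the truth.

## 7 Discussion

The rotation that cross-sectional factor confounding leaves unknown can often be recovered from the order of events. In Gaussian linear factor models, recovery fails exactly when the confounder admits a decoy. Whether it fails is a feature of the observed distribution.

The results have limits. They assume stationarity, Gaussian treatment errors and no feedback from outcomes to treatments. Like the cross-sectional bounds, they exclude confounders that load on only one or two treatments or outcomes. For non-Gaussian confounders, $\mathcal T$ is valid but we do not claim that it is sharp. Theorem 5 concerns fixed lags and does not cover their infinite sum. We have not analyzed data, and a short annual panel would need a finite-horizon version of the theory.

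## A Technical details

### A.1 Proofs of Proposition 1 and Theorems 1 and 2

**Proof of Proposition 1.** Put $\zeta=\Lambda^{-1}\epsilon$ and $\bar\zeta=E(\zeta\mid T)$. Then $Z=\bar\zeta-\zeta$ and $f_{\epsilon\zeta}=I$. For a finitely supported path $t$, the Cameron–Martin formula says that the law of $\epsilon+t$ has density
$$R_t=\exp\{\langle t,\zeta\rangle-\tfrac12\operatorname{Var}\langle t,\zeta\rangle\}$$
relative to the law of $\epsilon$. Since $\epsilon$ is independent of $(U,\eta)$,
$$E[\varphi(T)Y_\ell(T+t)]=E[\varphi(T-t)Y_\ell R_t].$$
The map $\theta\mapsto\varphi(T-\theta t)R_{\theta t}$ is differentiable in $L^2$. Writing $\nabla_s$ for the gradient in $T_s$, we obtain
$$\tau_\ell[\varphi]=E[Y_\ell(\varphi\zeta_0-\nabla_0\varphi)^\top].\tag{7}$$
The same formula holds for $\check\tau_\ell[\varphi]$ with $E(Y_\ell\mid T)$ in place of $Y_\ell$. Subtracting gives (1), because $E(W_\ell\mid T)=0$ and $\eta$ is centered and independent of $(U,\epsilon)$. Taking $\varphi=1$ gives $\tau=f_{Y\zeta}$ and $\check\tau=f_{Y\bar\zeta}$, which are bounded. Assumption 1 gives $\tau_\ell[\varphi]=0$ for $\ell<0$.

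The spectra $f_T=f_\chi+\Lambda$ and $f_{Y-E(Y\mid T)}=P+D$ are observed. To separate their terms, let $F,F'\succeq0$ have the row-deletion property and agree off the diagonal, with $r=\operatorname{rank}F\ge\operatorname{rank}F'$. Given $j$, choose disjoint sets $I,J$ of $r$ independent rows of $F$ that avoid $j$. Writing $F=LL^*$ with $r$ columns shows that $F_{IJ}=L_IL_J^*$ is invertible. The minor with rows $I\cup\{j\}$ and columns $J\cup\{j\}$ vanishes for both matrices. Its only entry from the diagonal is the $(j,j)$ entry, whose cofactor is nonzero. Hence $F=F'$, and $\Lambda$ and $D$ are identified.

Next, $E(W_sW_r^\top\mid T)=\operatorname{Cov}(Y_s,Y_r\mid T)-\operatorname{Cov}(\eta_s,\eta_r)$ is identified. Also, $E(R_t\mid T)$ is the density of the law of $T+t$ relative to that of $T$. With $\Lambda$, this identifies the conditional moment generating function of $\zeta$, and so $E(Z_sZ_r^\top\mid T)$. Finally, for $\ell<0$, equation (1) identifies $E[\varphi W_\ell Z_0^\top]$ for all $\varphi$. This determines $E(W_\ell Z_0^\top\mid T)$, and stationarity gives the rest. ∎

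**Proof of Theorem 1.** At $\tau'=\tau$, the matrix in (2) is the spectrum of $(W,Z)$. Hence $\tau\in\mathcal T$.

In the Gaussian case, $(W,Z)$ is Gaussian and independent of $(T,\eta)$, and $E(\Gamma U\mid T)=bT$ for a bounded filter $b$. Since $f_{T\zeta}=I$, we have $\beta=-f_{W\zeta}=b$. Thus $Y=g+\beta T+W+\eta$.

Given $\tau'\in\mathcal T$, put $\beta'=\check\tau-\tau'$. Draw a centered Gaussian process $(W',Z')$, independent of $(T,\eta)$, whose spectrum is the matrix in (2). Define
$$\chi'=E(\chi\mid T)+\Lambda Z',\qquad\epsilon'=T-\chi',\qquad H'=\beta'T+W'.$$
Since $(T,Z')$ has the law of $(T,Z)$, the pair $(\chi',\epsilon')$ has the law of $(\chi,\epsilon)$. Moreover $f_{H'\epsilon'}=\beta'\Lambda-\beta'\Lambda=0$. So $U'=(\chi',H')$, $\epsilon'$ and $\eta$ are mutually independent.

Let $g'$ be a measurable version of $g+(\tau'-\tau)T$, which depends only on present and past treatments. Then
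$$g'+H'+\eta=g+\beta T+W'+\eta,$$
so the observed law is unchanged. The spectra $f_\chi$ and $P$ are unchanged, so Assumption 2 holds. The unmeasured common parts in the new model are $W'$ and $Z'$. By (1), its effect is $\check\tau-\beta'=\tau'$. ∎

**Proof of Theorem 2.** (a) Given $\tau'\in\mathcal T$, take a stationary $(W',Z')$ with the spectrum in (2). The families $(W'_{\le0},Z'_{>0})$ and $(W'_{<0},Z'_{\ge0})$ each have the same covariances as their unprimed versions. Splitting $W_0'$ and $Z_0'$ into projections and residuals writes $\operatorname{Cov}(W_0',Z_0')$ as $\operatorname{Cov}(\widehat W,\widehat Z)$ plus the covariance of two vectors with variances $\Omega_W$ and $\Omega_Z$. This has the form required by (3).

Conversely, fix $C$. Let $\mathcal F$ and $\mathcal E$ be the spans of the coordinates of $W_0-\widehat W$ and $Z_0-\widehat Z$. The maps
$$J_W:a^\top(W_0-\widehat W)\mapsto\Omega_W^{1/2}a,\qquad J_Z:d^\top(Z_0-\widehat Z)\mapsto\Omega_Z^{1/2}d$$
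are isometries. The backward shift $\mathsf L$ maps $\mathcal K=\mathcal N\oplus\mathcal F$ isometrically onto $\mathcal N\oplus\mathcal E$. Therefore $\Theta=(I_{\mathcal N}\oplus J_W^*CJ_Z)\mathsf L$ is a contraction on $\mathcal K$, and
$$\mathsf O=\begin{pmatrix}\Theta&(I-\Theta\Theta^*)^{1/2}\\(I-\Theta^*\Theta)^{1/2}&-\Theta^*\end{pmatrix}$$
is orthogonal on $\mathcal K\oplus\mathcal K$. Identify $\mathcal K$ with the first summand. If $x\in\mathcal K$ and $\mathsf Lx\in\mathcal N$, then $\Theta$ preserves the norm of $x$, so $\mathsf Ox=\mathsf Lx$.

Define $W'_s=\mathsf O^{-s}W_0$ and $Z'_s=\mathsf O^{1-s}Z_1$ coordinatewise. This is a stationary sequence in Hilbert space, with $W'_s=W_s$ for $s\le0$ and $Z'_s=Z_s$ for $s\ge1$. Its positive semidefinite spectral measure has diagonal blocks with densities $P$ and $Q$. The off-diagonal block therefore has a bounded density $\beta'$, and $\beta'_\ell=\check\tau_\ell$ for $\ell<0$. Hence $\check\tau-\beta'\in\mathcal T$, and
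$$\beta'_0=\operatorname{Cov}(W_0,\Theta Z_1)=\operatorname{Cov}(\widehat W,\widehat Z)+\Omega_W^{1/2}C\,\Omega_Z^{1/2}.$$

(b) If both matrices are nonzero, (a) shows that $\mathcal T$ is not a point.

Suppose $\Omega_Z=0$. Then $Z_r$ is an $L^2$ limit of finite combinations of $W_{<r}$ and $Z_{>r}$. The approximation errors involve only identified covariances, so the same coefficients work for every $(W',Z')$ as in (a). Hence $\operatorname{Cov}(W'_s,Z'_r)$ is determined by $P$ and by the cross-covariances with smaller $s-r$. These are known for $s-r<0$, so induction shows that $\mathcal T$ is a point. If $\Omega_W=0$, expand $W_s$ instead and use $Q$.

Convergence in $L^2$ implies convergence of conditional covariances in $L^1$. Starting from Proposition 1, the same induction therefore identifies $E(W_sZ_r^\top\mid T)$ for all $s,r$. By (1), every $\tau_\ell[\varphi]$ is identified.

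Now take two additive models with the observed law, and put $u=g-g'$. Their weighted effects are the weighted derivatives of $g$ and $g'$. The calculation behind (7) gives
$$E[u(T)(\varphi\bar\zeta_s-\nabla_s\varphi)^\top]=0\quad\text{for all }s\text{ and }\varphi.$$
Fix a finite set of times $I$. Given $(U,\epsilon_{I^c})$, the vector $T_I$ is Gaussian with a fixed nonsingular covariance and score $-\zeta_I$. So given $T_{I^c}$, it has a smooth positive density $p$, and $\bar\zeta_I=-\nabla\log p$.

Take $\varphi=\psi(T_I)\psi'(T_{I^c})$, with $\psi$ in a countable dense subset of $C_c^1$. It follows that, almost surely, $\int u\,\nabla(\psi p)^\top dt_I=0$ for all $\psi\in C^1_c$. Thus $u$ has zero weak gradient in $t_I$. Hence $u(T+t)=u(T)$ almost surely for each $t$ supported on $I$. ∎

### A.2 Proofs of Theorem 3, Corollary 1 and Proposition 2

For the remaining proofs, put $\widetilde B=A^{-1}B$ and $V=U-E(U\mid T)$. Choose $\sigma$ with $f_U\preceq\sigma I$. Then $\Sigma=f_V\preceq\sigma I$, and
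$$W=\Gamma V,\qquad\widetilde Z:=A^*Z=\widetilde BV.$$
For Gaussian $U$, the spectrum $\Sigma=(f_U^{-1}+\widetilde B^*\widetilde B)^{-1}$ is also bounded away from zero. The filter $A^*$ and its inverse involve only present and future values. So $\widetilde Z_{>0}$ and $Z_{>0}$ have the same closed span, and $\widetilde Z_0-A_0Z_0$ lies in it. Since $A_0$ is invertible, replacing $Z$ by $\widetilde Z$ changes neither $\mathcal N$ nor the rank of $\Omega_Z$.

**Proof of Theorem 3.** The map $Jx=\sum_sx_s^\top V_s$ is bounded from $\ell^2$ to $L^2$. Each coordinate of $W_s$ equals $Jx$, where $x$ represents the same coordinate of the functional $v\mapsto(\Gamma v)_s$. The same holds for $\widetilde Z_s$ and $v\mapsto(\widetilde Bv)_s$.

Let $\mathcal V$ be the subspace of paths satisfying (4). Then $\mathcal V^\perp$ is the closed span of the representers of $W_{<0}$ and $\widetilde Z_{>0}$, so $J(\mathcal V^\perp)\subset\mathcal N$. Consequently,
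$$a^\top(\Gamma v)_0=0\text{ on }\mathcal V\ \Rightarrow\ a^\top W_0\in\mathcal N,\qquad d^\top(\widetilde Bv)_0=0\text{ on }\mathcal V\ \Rightarrow\ d^\top\widetilde Z_0\in\mathcal N.\tag{8}$$
For Gaussian $U$, the map $J$ is bounded below. Then $J(\mathcal V^\perp)=\mathcal N$, and both implications are equivalences.

If there is no decoy, $\mathcal V$ is the union of its subspaces $\{\Gamma v=0\}$ and $\{Bv=0\}$. It therefore equals one of them, and (8) proves (a).

Let $v$ be a decoy. Shift it earlier until the first nonzero value of $\Gamma v$ occurs at time $0$. The shifted path remains in $\mathcal V$, so $\Omega_W\neq0$ for Gaussian $U$. Shifting it later, until the last nonzero value of $\widetilde Bv$ occurs at time $0$, gives $\Omega_Z\ne0$. Theorems 1 and 2(a) now prove (b). ∎

Suppose $\Gamma$ has a causal left inverse $\Gamma^-$. Then each $v\in\mathcal V$ equals $\Gamma^-\Gamma v\in H^2$, so $\widetilde Bv$ is supported at time $0$. Conversely, any $v\in H^2$ with $\widetilde Bv=c\neq0$ is a decoy. This proves the equivalence stated before Theorem 4.

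**Proof of Corollary 1.** (a) Let $\rho$ be the diagonal matrix of autoregressive coefficients, so $A^{-1}=A_0^{-1}(I-\rho z)$. By the row-deletion property, each nonzero vector in the column space of $B$ has at least three nonzero entries.

For $v\in\mathcal V$, we have $Bv_s=\rho^sBv_0$ for all $s\ge0$. Taking polynomials in $\rho$ shows that the restriction of $Bv_0$ to each group of equal coefficients lies in the column space. Each group has at most two members, so $Bv_0=0$. Hence
$$\mathcal V=\{v:\ v_s\in\ker\Gamma\text{ for }s<0,\ \ v_s\in\ker B\text{ for }s\ge0\}.$$
If $r=\max(m_1,m_2)$, one kernel contains the other, and there is no decoy.

For Gaussian $U$, the equivalences in (8) give $\operatorname{rank}\Omega_W=\dim\Gamma(\ker B)=r-m_2$ and $\operatorname{rank}\Omega_Z=\dim\rho B(\ker\Gamma)$. At most two entries of $\rho$ vanish, so $\rho$ is injective on the column space of $B$. The second rank is therefore $r-m_1$.

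(b) A nonzero $c\in\mathcal M$ requires $c_ja_j(z)=B_jv(z)$ for all $j$, with $v\ne0$. This is possible exactly when the $a_j$ with $B_j\neq0$ are proportional, that is, when those errors share one autocorrelation function.

(c) For almost all coefficients, every $m\times m$ minor of $B$ and $\Gamma$ is a nonzero polynomial. This gives Assumption 2.

The pairs $(\Gamma,z)$ with $\operatorname{rank}\Gamma(z)<m$ have complex codimension $q-m+1\ge2$. So outside a proper algebraic set of coefficients, $\Gamma(z)$ has full column rank at every $z\in\mathbb C$ (compare Anderson and Deistler, 2008). Its Smith form then gives a polynomial left inverse.

Each $c\in\mathcal M$ lies in the column spaces of both $\widetilde B(0)$ and $\widetilde B(1/2)$. These two matrices vary freely and $k\ge2m$, so for almost all coefficients the spaces meet only at zero. ∎

**Proof of Proposition 2.** The constructions behind Theorem 3(b) do not use Assumption 2, and they preserve $f_\chi$ and $P$. It suffices to rewrite the true model so that it has a decoy and keeps the relevant one of these spectra.

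First, absorb $\eta$ into the confounder. The loadings become $[B,0]$ and $[\Gamma,I]$, and $f_\chi$ is unchanged. Since $\widetilde B$ is rational and nonzero, clearing denominators and shifting gives a path $v$ with $\widetilde Bv\neq0$ supported on $s\le0$. For any $y\neq0$, the path $(v,\,y1_0-\Gamma v)$ is a decoy.

Second, write $\epsilon$ as a sum of two independent Gaussian processes with spectrum $\Lambda/2$, and absorb one into the confounder. The loadings become $[B,I]$ and $[\Gamma,0]$, and $P$ is unchanged. Choose $v\in H^2$ with $\Gamma v\neq0$. For any $c\ne0$, the path $(v,\,Ac-Bv)$ is a decoy. ∎

### A.3 Proofs of Theorem 4, Corollary 2 and Theorem 5

**Proof of Theorem 4.** *Step 1: an equivalent inequality.* For $\tau'\in\mathcal T$, the ranges of $\beta$ and $\check\tau-\tau'$ lie in the range of $P=\Gamma\Sigma\Gamma^*$. Hence $(\tau'-\tau)A=\Gamma F$, where $F=\Gamma^-(\tau'-\tau)A$ is causal. Since $\Gamma$ is injective, the inequality in (2) is equivalent to
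$$\begin{pmatrix}\Sigma&\Sigma\widetilde B^*-F\\\widetilde B\Sigma-F^*&\widetilde B\Sigma\widetilde B^*\end{pmatrix}\succeq0.$$
Multiply on the left by $\begin{pmatrix}I&0\\\widetilde B&-I\end{pmatrix}$ and on the right by its adjoint. With $G=\widetilde BF$, the inequality becomes
$$\begin{pmatrix}\Sigma&F\\F^*&G+G^*\end{pmatrix}\succeq0.\tag{9}$$
Thus $\mathcal T$ consists of the filters $\tau+\Gamma FA^{-1}$ with $F$ causal and satisfying (9).

*Step 2: the minimum principle.* Replace $\Sigma$ by $\sigma I$ in (9). The resulting matrix extends to a bounded harmonic function on the disc, which is positive semidefinite by Poisson's formula. So throughout the disc,
$$F^*F\preceq\sigma(G+G^*).\tag{10}$$
For each $x$, the nonnegative harmonic function $x^*(G+G^*)x$ vanishes everywhere or nowhere. The kernel of $G+G^*$ therefore does not depend on $z$, and it has a real basis because $G(0)$ is real. On this kernel $F=0$ by (10). Hence $G=0$ there, and so $G^*=0$.

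If the kernel is the whole space, then $\tau'=\tau$. Otherwise let $N$ be a real orthonormal basis of its orthogonal complement. Then $F=FNN^\top$ and $G=NG_1N^\top$, with $G_1+G_1^*\succ0$ in the disc. In particular, $G_1$ is invertible there. The analytic function $v=FNG_1^{-1}$ satisfies
$$\widetilde Bv=N,\qquad v^*v\preceq\sigma\{G_1^{-1}+(G_1^{-1})^*\}.$$
The right side of the inequality is harmonic, so its averages over circles centered at zero are constant. Thus the columns of $v$ lie in $H^2$, and the columns of $N$ lie in $\mathcal M$. Since $F=vG_1N^\top$ and $A$ is diagonal, the first claim in (a) follows.

*Step 3: every element has the form (5).* Let $U$ be Gaussian, so that $v^*\Sigma^{-1}v=K$. By taking a Schur complement, (9) becomes
$$G_1^*KG_1\preceq G_1+G_1^*\quad\text{on the circle}.\tag{11}$$
The determinant of $G_1$ is a nonzero bounded analytic function, so $G_1$ is invertible almost everywhere on the circle. There $K\preceq G_1^{-1}+(G_1^{-1})^*$. By Fatou's lemma, a nonnegative harmonic function dominates the Poisson integral of its boundary values. The Poisson integral of $K$ is $K_++K_+^*$. Hence $\Psi=G_1^{-1}-K_+$ satisfies $\Psi+\Psi^*\succeq0$ in the disc.

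*Step 4: every filter (5) is an element.* Take $N,v,\Psi$ as stated. On the circle, $K\succeq I+v^*v/\sigma$. Jensen's inequality gives $K_++K_+^*\succeq I+v^*v/\sigma$ in the disc. Therefore $G_1=(K_++\Psi)^{-1}$ exists and
$$G_1^*G_1+\sigma^{-1}(vG_1)^*(vG_1)\preceq G_1^*(K_++K_+^*)G_1\preceq G_1+G_1^*.$$
It follows that $\|G_1\|\le2$ and $\|vG_1\|^2\le4\sigma$, so $F=vG_1N^\top$ is causal. Taking radial limits gives (11), and hence (9). This proves (b).

Finally, suppose a unit vector $c\in\mathcal M$ has $c_j\ne0$. Take $N=c$ and $\Psi=0$. Column $j$ of $\tau_0$ then changes by $2c_j\Gamma(0)v(0)/\{K_0a_j(0)\}$. This is nonzero, because $\widetilde B(0)v(0)=c$ and $\Gamma(0)$ is injective. ∎

**Proof of Corollary 2.** The case $\nu=0$ is immediate. Otherwise, Wiener's lemma shows that $v=(\widetilde B^*\widetilde B)^{-1}\widetilde B^*M$, $K$ and $K_+$ have absolutely summable coefficients. Each $N$ in (5) is $MN_1$ for some $N_1$, and its unique associated solution is $vN_1$. So every element of $\mathcal T$ has the form
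$$\tau'=\tau+\Gamma v\Delta M^\top A^{-1},\qquad\Delta^*K\Delta\preceq\Delta+\Delta^*.$$
The function $\Gamma v$ is continuous and has full column rank on the circle. If $\tau'$ is absolutely summable, $\Delta$ is therefore continuous, and the inequality holds at $z=1$. There it is equivalent to $\|I-K^{1/2}\Delta K^{1/2}\|\le1$, which gives (6).

Conversely, let a nonzero real matrix $\Delta_1$ satisfy the inequality at $z=1$. As in Step 2 above, $\Delta_1=N_1G_1N_1^\top$, where $N_1$ has orthonormal columns and $G_1$ is invertible. The constant $\Psi=G_1^{-1}-N_1^\top K_+(1)N_1$ satisfies $\Psi+\Psi^\top\succeq0$. With $N=MN_1$, the filter (5) is absolutely summable by Wiener's lemma and has the required value at $z=1$.

If $\nu=m$, then $v$ is invertible on the circle and $vK^{-1}v^*=\Sigma$. Hence
$$\Gamma vK^{-1}v^*\Gamma^*=P,\qquad(A^{-1})^*MK^{-1}M^\top A^{-1}=Q,\qquad\Gamma vK^{-1}M^\top A^{-1}=\beta.$$
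So (6) equals $\{\check\tau(1)-P(1)^{1/2}CQ(1)^{1/2}:\|C\|\le1\}$. ∎

**Proof of Theorem 5.** Constants $b$ below depend only on the true model. Define $\mathsf Rv=((\Gamma v)_{<0},(\widetilde Bv)_{>0})$ on $\ell^2$. Its kernel is $\mathcal V$, which is zero because $\mathcal M=\{0\}$ and $B$ is injective.

Causality of $\widetilde B\Gamma^-$ gives $\|(\widetilde Bv)_{<0}\|\le b\|(\Gamma v)_{<0}\|$. Since $\widetilde B$ is bounded below,
$$\|v\|\le b\{\|\mathsf Rv\|+|(\widetilde Bv)_0|\}.$$
Thus $\mathsf R$ is bounded below on a closed subspace of finite codimension, so it has closed range. Being injective, it has a surjective adjoint. Applying $J$ shows that $W_0$ and $Z_0$ are square-summable combinations of $W_{<0}$ and $\widetilde Z_{>0}$, and hence of $W_{<0}$ and $Z_{>0}$. That is,
$$x_s:=\sum_{i\ge0}\alpha_iW_{s-i}+\sum_{j\ge1}\bar\alpha_jZ_{s+j}=0,\qquad y_s:=\sum_{i\ge1}\bar\gamma_iW_{s-i}+\sum_{j\ge0}\gamma_jZ_{s+j}=0,$$
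for square-summable real matrix sequences with $\alpha_0=I_q$ and $\gamma_0=I_k$.

Let $(W',Z')$ have the spectrum in (2) formed from $P',Q',\check\tau',\tau'$, and let $x',y'$ be the same combinations of it. The spectra of $(W',Z')$ and $(W,Z)$ differ by a function of supremum norm at most $2\delta$, plus off-diagonal terms in $\tau'-\tau$.

The variances of $x'_s$ and $y'_s$ involve $\operatorname{Cov}(W'_a,Z'_r)$ only for $a<r$, where the terms in $\tau'-\tau$ vanish. Both variances are therefore at most $b\delta$. By the Cauchy–Schwarz inequality, $\|\operatorname{Cov}(x'_\ell,y'_0)\|\le b\delta$. Comparing with $\operatorname{Cov}(x_\ell,y_0)=0$ gives, for every $\ell\ge0$,
$$\Big\|\sum_{i,j\ge0,\ i+j\le\ell}\alpha_i\,(\tau'-\tau)_{\ell-i-j}\,\gamma_j^\top\Big\|\le b\delta.$$
The term with $i=j=0$ is $\tau'_\ell-\tau_\ell$, and all the others involve smaller lags. Induction on $\ell$ completes the proof. ∎
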